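# A Time–Noise Tradeoff for Stable Positive Semidefinite Matrix Completion from Principal Submatrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank $r$ symmetric positive semidefinite matrix is easily recovered from $k$ exact principal submatrices if each overlaps the union of its predecessors in rank $r$. For noisy submatrices, Bishop and Yu proved an error bound containing the factor $G^{k-1}$, where $G$ measures the conditioning of the overlaps. We determine the computational cost of removing this factor, at fixed rank, for matrices that their observed entries determine stably.

Let $\epsilon$ be the noise level and $H=k\log G/\log(1/\epsilon)$. When $\epsilon$ is below an inverse polynomial threshold, we achieve error proportional to $\epsilon$ in time $2^{O(H)}$ times a polynomial. For $r\ge3$ and $G$ above a constant, the randomized exponential time hypothesis implies that even a small constant relative error requires time $2^{\Omega(H)}$, along regular parameter sequences with $H/\log k\to\infty$. Under this hypothesis, for fixed such $r$ and $G$, polynomial time algorithms tolerate noise $G^{-\Theta(k/\log k)}$ and no more. We also prove an unconditional sum-of-squares degree lower bound of $\Omega(H)$ for these $r$ and $G$.

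## 1 Introduction

A covariance matrix must often be assembled from recordings of overlapping groups of variables, such as populations of neurons. Each recording supplies a principal submatrix, or *block*, of a symmetric positive semidefinite (SPSD) matrix $A=CC^T$. Bishop and Yu [1] recover $A$ by factoring the blocks and aligning the factors one after another. With $k$ blocks, each perturbed by at most $\epsilon$ in Frobenius norm, their Theorem 4 gives

$$\|\hat A-A\|_F\le 2G^{k-1}L\|C\|_F\sqrt{r\epsilon}+G^{2k-2}L^2r\epsilon,\qquad G=4+12/v .$$

Here $r$ is the rank, $v$ bounds the normalized $r$th eigenvalue of each overlap from below, and $L$ depends on the spectra of the blocks.

An error bound can be large because the data do not determine the matrix well. We set that cause aside by considering *stable* matrices, for which exhaustive search has error $O(\epsilon)$. How much of the factor $G^k$ can a fast algorithm then avoid?

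Under the randomized exponential time hypothesis (rETH), for fixed $r\ge3$ and fixed small $v$, the answer is a logarithm in the exponent. A polynomial time algorithm can have error $G^{ck/\log k}\epsilon$ for any $c>0$, but not $G^{o(k/\log k)}\sqrt\epsilon$. This is one point on a tradeoff between running time and noise,

$$\log(\text{time})\cdot\log(1/\epsilon)=\Theta(\log G^k),$$

which holds from sufficiently small inverse polynomial noise down to the level where the time becomes polynomial.

Work since [1] has refined the analysis of alignment. Chang, Zheng and Allen [2] prove entrywise bounds, and Zheng and Tang [3] obtain mild error accumulation along chains of pairwise overlaps under random noise. Zheng, De and Kunisky [4] synchronize all overlaps at once, and give lower bounds for detection in random rank one models. For the related method of sequential lateration, Arias-Castro and Vishwanath [5] obtain error linear in the noise, with a constant exponential in the number of steps. Sum-of-squares relaxations give stable completion in rank one [6] and for special patterns in higher rank [7].

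Low rank SPSD completion is NP-hard on general patterns, even when the output may fit the data only approximately [8, 9, 10]. Those problems are already hard with exact data, whereas exact data are easy under the conditions of [1]. To our knowledge, neither side of the tradeoff above appears in the literature.

Several of our tools have precedents. Aligning blocks by arbitrary linear maps comes from affine rigidity [11]. We select columns using a determinant as a potential, as in rank-revealing QR factorization [12]. Searching a few spectrally bad directions is the idea of subspace enumeration [13], and reducing a factorization to a few real unknowns follows [14]. The lower bound encodes exactly-one constraints by vectors, as in [9]. It also uses the classical fact that adding and subtracting an infinitesimal motion gives two equivalent frameworks (see [15]). The new ingredients are a bound on the number of unstable directions of any pattern in [1], and a stable family of instances that makes that many directions computationally hard.

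Section 2 states the conditions, Section 3 the algorithm, and Section 4 the necessity results. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $M(I,J)$ for a submatrix. The $j$th largest eigenvalue and singular value are $\lambda_j$ and $\sigma_j$, and $M^+$ is the pseudoinverse. Logarithms are to base two.

The blocks are $\rho_1,\dots,\rho_k\subseteq[n]$, with $k\ge2$. The overlaps are $\iota_l=\rho_l\cap(\rho_1\cup\dots\cup\rho_{l-1})$, and the observed set is $\Omega=\bigcup_l\rho_l\times\rho_l$. We write $\|M\|_{\max}$ for the largest absolute entry of $M$, and $\|M\|_\Omega$ for the largest within $\Omega$.

### 2.2 Conditions

An *instance with parameters $(k,v,\epsilon)$* consists of a rank $r$ SPSD matrix $A\in\mathbb R^{n\times n}$, ordered blocks, and symmetric rational data $\tilde A$ on $\Omega$, satisfying the following.

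**A1.** The blocks cover $[n]$, and $\operatorname{tr}A(\rho_l,\rho_l)\le1$ for all $l$.

**A2.** $\lambda_r(A(\iota_l,\iota_l))\ge v>0$ for all $l\ge2$.

**A3.** $\|\tilde A-A\|_\Omega\le\epsilon$, where $0<\epsilon<1$.

A1 and A2 are the overlap conditions of [1], with the scale normalized. An algorithm receives $r$, the blocks, $\tilde A$, and the rationals $v$ and $\epsilon$. Time is counted in bit operations, and "poly" denotes a polynomial in the input length. Throughout,

$$G=4+\frac{12}{v},\qquad q=\frac{nk}{v},\qquad H=\frac{k\log G}{\log(1/\epsilon)} .$$

We call the instance **$K$-stable** if every SPSD matrix $B$ of rank at most $r$ satisfies

$$\|B-A\|_{\max}\le K\|B-A\|_\Omega .$$

On a $K$-stable instance, any such $B$ that fits the data to within $\epsilon$ has error at most $2K\epsilon$.

The hypothesis rETH states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

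## 3 A Recovery Algorithm with Adjustable Running Time

If the alignments are not required to be orthogonal, sequential alignment becomes forward substitution in a triangular linear system $T$. The matrix $T$ may have exponentially small singular values. It cannot have many of them, because its determinant is one and its Frobenius norm is small. Algorithm 1 sets aside a few unknowns so that the others are determined stably, and then searches over those few.

**Algorithm 1** (with an integer parameter $\Lambda\ge2$). Put $\xi=54q^2\Lambda\epsilon$. If $\xi>1$, return $X=0$. Otherwise:

1. For each $l$, compute a rational $F_l$, with $r$ columns and rows indexed by $\rho_l$, such that $\|F_lF_l^T-\tilde A(\rho_l,\rho_l)\|_F\le2n\epsilon$.
2. Let $E_l\in\mathbb R^{r\times rk}$ select the $l$th group of $r$ coordinates, and let $l(i)$ be the first block containing $i$. Define $P\in\mathbb R^{n\times rk}$ by $P(i,:)=F_{l(i)}(i,:)E_{l(i)}$. Let $T\in\mathbb R^{rk\times rk}$ have row groups
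$$T_1=E_1,\qquad T_l=E_l-F_l(\iota_l,:)^+P(\iota_l,:)\quad(l\ge2).$$
3. Put $M=T^TT$, $R=[rk]$ and $S=\emptyset$. While some diagonal entry of $M(R,R)^{-1}$ exceeds $\Lambda^2$, move its index from $R$ to $S$.
4. For $Y\in[-1,1]^{S\times r}$, define
$$X(Y)=P(:,S)Y+P(:,R)\,T(:,R)^+\big(E_1^T-T(:,S)Y\big),$$
$$f(Y)=\sum_{(i,j)\in\Omega}\big(X(Y)X(Y)^T-\tilde A\big)_{ij}^2 .$$
Use Lemma 2 to find $Y$ with $f(Y)\le2(4n\xi)^2$, and return $X=X(Y)$.

The first guarantee needs neither stability nor small noise.

**Theorem 1.** *On every instance satisfying A1–A3, Algorithm 1 runs in time $2^{O(r^2k\log G/\log\Lambda)}\,\mathrm{poly}$ and returns $X\in\mathbb Q^{n\times r}$ with*
$$\|XX^T-A\|_\Omega\le400\,q^3\Lambda\epsilon .$$

On stable instances, one further linear program comes within a factor of two of the guarantee for exhaustive search.

**Theorem 2.** *There is a deterministic algorithm that, on every $K$-stable instance with $\epsilon\le(3200Kq^5)^{-4}$, runs in time $2^{O(r^2H)}\,\mathrm{poly}$ and returns an SPSD matrix $\hat A$ of rank at most $r$ with*
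$$\|\hat A-A\|_{\max}\le4K\epsilon .$$

## 4 Necessity Results

Fix $r\ge3$, and put $v_r=2^{-16}r^{-2}$ and $\gamma_r=1/(13(r+2))$. Let $K_r$ be the constant of Lemma 6, which depends only on $r$.

Call an instance *simple* if it is $K_r$-stable and each block has at most $r+2$ indices. A randomized algorithm is *accurate at $(k,v,\epsilon)$* if, on every simple instance with these parameters, with probability at least $2/3$ it returns a matrix with

$$\|\hat A-A\|_F\le\gamma_r\|A\|_F .$$

The output need not be SPSD or of low rank.

**Theorem 3.** *Assume rETH. There is $c>0$ such that the following holds for every fixed $r\ge3$. Let $\epsilon_k\le v_k\le v_r$ be positive rationals computable in time polynomial in $k$. Suppose that the corresponding values $H_k$ satisfy $H_k/\log k\to\infty$, and $H_{k+1}\le2H_k$ for large $k$. Then no algorithm running in time $2^{cH_k}\,\mathrm{poly}$ is accurate at $(k,v_k,\epsilon_k)$ for all large $k$.*

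For fixed $r$, the exponents in Theorems 2 and 3 agree in all three parameters $k$, $v$ and $\epsilon$. For example, fix $v\le v_r$ and assume rETH. Simple instances then have complexity $2^{\Theta(\sqrt k)}$ at noise $2^{-\lceil\sqrt k\rceil}$, and $2^{\Theta(k/\log k)}$ at noise $k^{-50}$.

The next result locates the limit of polynomial time.

**Theorem 4.** *Fix $r\ge3$ and a rational $v\le v_r$, and consider simple instances with $k$ sufficiently large.*

*(a) For every $c>0$, a polynomial time algorithm achieves $\|\hat A-A\|_F\le G^{ck/\log k}\epsilon$ for all $\epsilon$. Another achieves $\|\hat A-A\|_{\max}\le4K_r\epsilon$ whenever $\epsilon\le G^{-ck/\log k}$.*

*(b) Assume rETH, and let $\epsilon_k=G^{-o(k/\log k)}$. No randomized polynomial time algorithm is accurate for all large $k$ and all $\epsilon\le\epsilon_k$. In particular, none guarantees $\|\hat A-A\|_F\le G^{o(k/\log k)}\epsilon^\alpha$ with probability $2/3$, for any fixed $\alpha>0$.*

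For sum-of-squares relaxations we need no complexity hypothesis. A *degree $D$ pseudo-expectation* for an instance is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ in the entries of $X\in\mathbb R^{n\times r}$, such that

$$\tilde{\mathbb E}[1]=1,\qquad\tilde{\mathbb E}[\varphi^2]\ge0,\qquad\tilde{\mathbb E}\big[\big(\epsilon\pm(XX^T-\tilde A)_{ij}\big)\varphi^2\big]\ge0$$

for all $(i,j)\in\Omega$ and all polynomials $\varphi$ that the degree bound permits.

**Theorem 5.** *There are absolute constants $c,H_0>0$ such that, whenever $r\ge3$, $\epsilon\le v\le v_r$ and $H\ge H_0$, some simple instance with parameters $(k,v,\epsilon)$ has a pseudo-expectation of degree at least $cH$ with*
$$\|\tilde{\mathbb E}[XX^T]-A\|_F>\gamma_r\|A\|_F .$$

All three lower bounds use one construction. A Boolean variable is stored in the signs of six entries that lie below the noise level. A chain of $O(\log(1/\epsilon)/\log G)$ blocks magnifies the sign to unit size, while the entries observed along the chain are independent of it. Thus $k$ blocks hold $\Omega(H)$ variables, on which we impose a constraint system with a unique solution. Read backwards, each chain is a contraction, and this makes the whole instance stable.

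## 5 Discussion

In the setting of Theorem 4, the observed entries determine the matrix with a constant condition number, and exact data can be completed in polynomial time. Under rETH, the best noise amplification available in polynomial time is nevertheless $G^{\Theta(k/\log k)}$. The remarks closing Appendix B show that the hardness persists with Gaussian noise, and with the eigenvalue gaps assumed in [1]. They also show that no one-pass alignment attains Theorem 4(a).

Our results are worst-case statements, and Algorithm 1 is not intended as a practical method. The lower bounds do not cover $r\le2$ or $v>v_r$, and Theorem 2 does not cover noise above its inverse polynomial threshold. The exponent of the upper bound contains a factor $r^2$ that the lower bound lacks, so the dependence on a growing rank remains open.

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

*Proof.* By A1 we have $\|A\|_{\max}\le1$, which settles the case $\xi>1$. Assume $\xi\le1$ and put $\beta=6n\epsilon/\sqrt v$. Then $\sqrt k\,\beta\le\sqrt v/2\le1/2$.

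Write $A=CC^T$ with $C\in\mathbb R^{n\times r}$. Every block contains an overlap, since $\iota_2\subseteq\rho_1$. Hence $\sigma_r(C(\rho_l,:))\ge\sqrt v$ for all $l$.

*The local factors.* The matrix $\tilde A(\rho_l,\rho_l)$ is within $n\epsilon$ of a rank $r$ SPSD matrix in Frobenius norm. Step 1 can therefore be done in polynomial time, by truncating a sufficiently precise eigendecomposition. The result satisfies $\|F_lF_l^T-A(\rho_l,\rho_l)\|_F\le3n\epsilon$. By Lemma 1 there are orthogonal $W_l$ with

$$\|F_lW_l-C(\rho_l,:)\|_F\le\beta .$$

After rotating $C$, we may assume $W_1=I$. Let $W\in\mathbb R^{rk\times r}$ be the stack of the $W_l$. Then

$$\|PW-C\|_F\le\sqrt k\,\beta,\qquad\sigma_r(F_l(\iota_l,:))\ge\sqrt v/2 .\tag{1}$$

Corresponding rows of $P$ and $PW$ have equal norms. Consequently $\|P(\iota_l,:)\|_F\le3/2$ and $\|P\|_F\le2\sqrt k$.

*The size of $S$.* Every $i\in\iota_l$ has $l(i)<l$, so $T$ is lower triangular with unit diagonal. Thus $\det M=1$ and $M_{jj}\ge1$ for all $j$. By (1), $\operatorname{tr}M=\|T\|_F^2\le k(r+9/v)$. Hadamard's inequality and the AM–GM inequality give, for every $R$,

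$$\det M(R,R)\le\prod_{j=1}^{rk}M_{jj}\le\Big(\frac{\operatorname{tr}M}{rk}\Big)^{rk}\le G^{rk}.$$

By Cramer's rule, removing $j$ from $R$ multiplies this determinant by $(M(R,R)^{-1})_{jj}$, with the empty determinant equal to one. Each removal in step 3 thus multiplies it by more than $\Lambda^2$, and

$$|S|\le\frac{rk\log G}{2\log\Lambda}.\tag{2}$$

When step 3 ends,

$$\|T(:,R)^+\|_F^2=\operatorname{tr}\big(M(R,R)^{-1}\big)\le rk\Lambda^2 .\tag{3}$$

*A good $Y$ exists.* Put $Z=TW-E_1^T$. Its first row group is zero. For $l\ge2$, its $l$th row group is

$$F_l(\iota_l,:)^+\big(F_l(\iota_l,:)W_l-P(\iota_l,:)W\big),$$

which has Frobenius norm at most $2(1+\sqrt k)\beta/\sqrt v$ by (1). Hence $\|Z\|_F\le4k\beta/\sqrt v=24q\epsilon$.

Let $Y^*=W(S,:)$, whose entries lie in $[-1,1]$. Since $T(:,R)$ has full column rank,

$$PW-X(Y^*)=P(:,R)\,T(:,R)^+Z .$$

Using (1), (3) and $k\sqrt r\le q$, we obtain

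$$\|X(Y^*)-C\|_F\le2\sqrt k\cdot\sqrt{rk}\,\Lambda\cdot24q\epsilon+6q\epsilon\le\xi .$$

The rows of $C$ have norm at most one. Each entry of $X(Y^*)X(Y^*)^T-A$ is therefore at most $2\xi+\xi^2\le3\xi$ in absolute value, and $f(Y^*)\le(4n\xi)^2$.

*The search.* The function $f$ is a polynomial of degree at most four in $r|S|$ variables. Its coefficients are computed by rational linear algebra in polynomial time. Lemma 2 and (2) give the stated running time. The output satisfies

$$\|XX^T-A\|_\Omega\le6n\xi+\epsilon\le7n\xi\le400q^3\Lambda\epsilon .\qquad\square$$

### A.2 Proof of Theorem 2

*Proof.* Run Algorithm 1 with $\Lambda=\lceil\epsilon^{-1/4}\rceil$, which takes time $2^{O(r^2H)}\,\mathrm{poly}$. By stability, its output satisfies $\|XX^T-A\|_F\le800nKq^3\epsilon^{3/4}$. Since $\sigma_r(C)\ge\sqrt v$, Lemma 1 gives an orthogonal $O$ with

$$\|CO-X\|_F\le1600Kq^4\epsilon^{3/4}\le\frac{\sqrt\epsilon}{2q}\le\frac12\sqrt{\epsilon/r}.$$

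Let $\theta$ be the power of two with $\frac12\sqrt{\epsilon/r}<\theta\le\sqrt{\epsilon/r}$. Use linear programming to find $\Delta$ such that

$$\|\Delta\|_{\max}\le\theta,\qquad\|XX^T+X\Delta^T+\Delta X^T-\tilde A\|_\Omega\le2\epsilon .$$

The first constraint implies $\|\Delta\Delta^T\|_{\max}\le\epsilon$. It follows that $\Delta=CO-X$ is feasible. It also follows that, for any feasible $\Delta$, the matrix $\hat A=(X+\Delta)(X+\Delta)^T$ satisfies $\|\hat A-A\|_\Omega\le4\epsilon$. Stability completes the proof. $\square$

### A.3 Proof of Theorem 3

*Proof.* Let $c_1$ be the constant of Lemma 4, put $c=c_1/8000$, and suppose that such an algorithm exists. Take an exactly-one system (defined in Appendix B) of large size $m$ with a unique solution. Find the least $k$ with $H_k\ge2000m$.

Since $G\le v_k^{-2}\le\epsilon_k^{-2}$, we have $H_k\le2k$, so $k$ tends to infinity with $m$. The assumptions on $H_k$ then give $H_k\le4000m$ and $k=2^{o(m)}$.

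For each variable, build the instance of Lemma 7 with that variable as its target. The input has length polynomial in $k$. One run of the algorithm gives the value of the variable with probability at least $2/3$. Taking majorities over $O(\log m)$ runs per variable gives the whole solution with probability at least $2/3$. The total time is

$$2^{4000cm+o(m)}=2^{c_1m/2+o(m)},$$

contrary to Lemma 4. $\square$

### A.4 Proof of Theorem 4

*Proof.* (a) Simple instances have $n\le(r+2)k$, so $q=O(k^2)$. Apply Theorem 1 with an integer $\Lambda$ within a factor of two of $G^{c'k/\log k}$, where $0<c'<c$ is rational. The time is polynomial. By stability, the Frobenius error is at most $400nK_rq^3\Lambda\epsilon$, which is at most $G^{ck/\log k}\epsilon$ for large $k$.

If $\epsilon\le G^{-ck/\log k}$, then $H\le(\log k)/c$, and the hypothesis of Theorem 2 holds for large $k$. This gives the second algorithm.

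(b) Suppose that such an algorithm exists, and fix a rational $\delta>0$. Given an exactly-one system of size $m$ with a unique solution, take

$$k=2^{\lceil\delta m\rceil},\qquad\epsilon=2^{-\lfloor k/(2000m)\rfloor}.$$

For large $m$ we have $H\ge2000m$ and $\log(1/\epsilon)\ge\delta k/(2000\log k)-1$. In particular, $\epsilon\le\min(v,\epsilon_k)$ for large $m$.

As in A.3, Lemma 7 lets us solve the system in time $k^{O(1)}=2^{O(\delta m)}$, where the implied constant does not depend on $\delta$. A small $\delta$ contradicts Lemma 4.

Finally, $\|A\|_F\ge v$. An error bound $F(k)\epsilon^\alpha$ therefore implies accuracy for all $\epsilon\le(\gamma_rv/F(k))^{1/\alpha}$, which gives the last assertion. $\square$

### A.5 Proof of Theorem 5

*Proof.* We use the following theorem [20, 21]. There is $c_2>0$ such that, for every large $N$, there is an unsatisfiable system of $O(N)$ equations $\chi_j=1$ with two properties. Each $\chi_j$ is a signed product of three of the variables $\tau_1,\dots,\tau_N\in\{\pm1\}$. There is also a linear functional $\mathbb E'$ on the functions of degree at most $c_2N$ on $\{\pm1\}^N$ satisfying

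$$\mathbb E'[1]=1,\qquad\mathbb E'[\psi^2]\ge0,\qquad\mathbb E'[(1-\chi_j)\psi]=0$$

whenever the degrees permit.

Add a variable $\tau_0$. Impose "$\tau_0=-1$ or $\chi_j=1$" for each $j$, and "$\tau_0=1$ or $\tau_a=-1$" for each $a\in[N]$. The unique solution has every variable equal to $-1$. Lemma 3 converts these constraints into an exactly-one system with a unique solution and size at most $c_3N$, for an absolute constant $c_3$. Choose $N=\lfloor H/(2000c_3)\rfloor$ and apply Lemma 7 with target $\tau_0$.

In the matrix $C(\tau)$ of Appendix B, set $\tau_0=+1$ and give the auxiliary variables their designated values. Each entry of $C(\tau)$ becomes a function of at most three of $\tau_1,\dots,\tau_N$. Define

$$\tilde{\mathbb E}[\varphi]=\mathbb E'[\varphi(C(\tau))]\qquad\text{for }\deg\varphi\le\lfloor c_2N/3\rfloor .$$

This functional is normalized and nonnegative on squares. For $(i,i')\in\Omega$, put $g=(C(\tau)C(\tau)^T-\tilde A)_{ii'}$. By Lemma 5(ii), there are three cases.

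- The function $g$ is identically zero, and the required inequality is immediate.
- The pair is an exceptional seed pair. Then $\epsilon\pm g$ is a nonnegative function of at most three variables, and so is the square of such a function.
- The pair is an exceptional test pair arising from an equation $\chi_j=1$. Then $g$ depends only on the variables of $\chi_j$ and vanishes when $\chi_j=1$. Hence $g=g(1-\chi_j)/2$ and $\mathbb E'[g\psi^2]=0$.

Thus $\tilde{\mathbb E}$ is a pseudo-expectation of degree $\Omega(H)$. The entries of $\tilde{\mathbb E}[XX^T]$ on the rectangle $I\times J$ of Lemma 7 are positive, whereas the true value of $\tau_0$ is $-1$. Lemma 7 gives the stated error. $\square$

## B Technical Results

**Lemma 1** ([16, Lemma 5.4], with a weaker constant). *If $U,V\in\mathbb R^{p\times r}$ and $\sigma_r(V)>0$, then some orthogonal $O$ satisfies*
$$\|UO-V\|_F\le\frac{2\|UU^T-VV^T\|_F}{\sigma_r(V)} .$$

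**Lemma 2.** *Let $f$ be a rational polynomial of degree at most four in $p$ variables, and let $\zeta>0$ be rational. If $f\le\zeta$ somewhere in $[-1,1]^p$, then a rational point of this cube with $f\le2\zeta$ can be found in time $2^{O(p)}\,\mathrm{poly}$.*

*Proof.* A box $\prod_i[a_i,b_i]$ contains a point with $f\le\zeta$ if and only if

$$(\zeta-f(y)-w_0^2)^2+\sum_{i=1}^p\big((y_i-a_i)(b_i-y_i)-w_i^2\big)^2$$

has a real zero. By [17, Theorem 1.1], the existence of a real zero of an integer polynomial of degree $D\ge2$ in $N$ variables can be decided in $D^{O(N)}$ bit operations, times a polynomial in the coefficient length. Here $D\le8$ and $N=2p+1$.

Halve the sides of the cube in turn, always keeping a box that passes this test. Let $\|f\|_1$ be the sum of the absolute values of the coefficients. On a box of side $s$ within the cube, $f$ varies by at most $4s\|f\|_1$. After polynomially many halvings this is at most $\zeta$, and we return a corner of the box. $\square$

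An *exactly-one system* has variables $\tau_a\in\{\pm1\}$ and constraints

$$s_1\tau_a+s_2\tau_b+s_3\tau_c=-1,\qquad s_1,s_2,s_3\in\{\pm1\},\tag{4}$$

where $a,b,c$ need not be distinct. Reading $+1$ as true, (4) says that exactly one of three literals holds. The *size* of the system is its number of variables plus its number of constraints. The next two lemmas are standard in substance.

**Lemma 3.** *Any constraint on at most four Boolean variables can be replaced by $O(1)$ exactly-one constraints with $O(1)$ auxiliary variables. Each auxiliary variable has a designated value that is a function of the original variables. The new constraints hold if and only if the original one holds and every auxiliary variable has its designated value.*

*Proof.* Express the constraint by a circuit of NOR gates. For a gate with inputs $x,y$, require exactly one true literal in each of

$$(x,p_{00},p_{01}),\quad(\neg x,p_{10},p_{11}),\quad(y,p_{00},p_{10}),\quad(\neg y,p_{01},p_{11}).$$

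These hold precisely when each $p_{ij}$ is the indicator of $(x,y)=(i,j)$. The output of the gate is $p_{00}$. The constraint on $(o,\neg o,\neg o)$ forces the output $o$ of the circuit to be true. $\square$

**Lemma 4.** *Under rETH, there is $c_1>0$ such that no randomized algorithm running in time $O(2^{c_1m})$ solves, with probability $2/3$, every uniquely solvable exactly-one system of size $m$.*

*Proof.* Suppose that there is such an algorithm for every $c_1>0$. Take a 3-CNF on $N$ variables with at most one solution, and fix $\delta>0$. The sparsification lemma [18] writes it, in time $2^{\delta N}\,\mathrm{poly}$, as a disjunction of at most $2^{\delta N}$ 3-CNFs on the same variables, each with $O_\delta(N)$ clauses. If the original formula is satisfiable, one of these has exactly one solution.

Convert each formula by Lemma 3, run the algorithm with a time limit, and check its answer. For $c_1$ small enough in terms of $\delta$, this decides Unique 3-SAT in randomized time $O(2^{3\delta N})$. By [19], if this is possible for every $\delta>0$, then the same holds for 3-SAT. That contradicts rETH. $\square$

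**The construction.** Fix $r\ge3$, an exactly-one system, a target variable $a^*$, a rational $0<\mu\le1/2$ and an integer $d\ge1$. For every assignment $\tau$, we attach a vector in $\mathbb R^r$ to each index. Different names denote different indices, even if their vectors coincide.

Let $e_1,\dots,e_r$ be the standard basis. Cross products are taken in the span of $e_1,e_2,e_3$, and $\{i,j,h\}=\{1,2,3\}$ throughout. The fixed vectors are $e_1,\dots,e_r$ and

$$u_0=e_1+e_2+e_3,\qquad u_1=e_1-e_2,\qquad u_2=e_2-e_3 .$$

For each variable $a$ we have the vectors

$$x^{a,t}_{ij}=e_i-\mu e_j+\tau_a\,\mu^{d-t}\,e_i\times e_j\quad(0\le t\le d),\qquad y^a_h=\tau_ae_h,\qquad w^a=\tau_au_0 .$$

For each constraint (4) we have the vectors

$$z=s_1y^a_1+s_2y^b_2+s_3y^c_3,\qquad z'=s_2y^b_1+s_3y^c_2+s_1y^a_3 .$$

The table lists the blocks in order, with the gain blocks taken by increasing $t$. Every block also contains $e_4,\dots,e_r$, so it has at most $r+2$ indices.

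| Type | Overlap | New indices | Range |
|---|---|---|---|
| frame | none | $e_1,e_2,e_3,u_0$ | once |
| frame | $e_1,e_2,e_3$ | $u_1,u_2$ | once |
| seed | $e_1,e_2,e_3$ | $x^{a,0}_{ij}$ | each $a$ and ordered pair $(i,j)$ |
| gain | $e_i,\ x^{a,t}_{ij},\ x^{a,t}_{ih}$ | $x^{a,t+1}_{ji},\ x^{a,t+1}_{hi}$ | each $a$, $i$ and $t<d$ |
| readout | $e_i,\ e_j,\ x^{a,d}_{ij},\ x^{a,d}_{ji}$ | $y^a_h$ | each $a$ and $h$ |
| sum | $y^a_1,y^a_2,y^a_3$ | $w^a$ | each $a$ |
| tie | $u_1,u_2,w^a$ | none | each $a$ |
| sum | $y^a_1,y^b_2,y^c_3$ | $z$ | each constraint |
| sum | $y^b_1,y^c_2,y^a_3$ | $z'$ | each constraint |
| test | $u_0,z,z'$ | none | each constraint |
| padding | $e_1,e_2,e_3$ | a copy of $e_1$ | any number |
| padding | $y^{a^*}_1,e_2,e_3$ | a copy of $y^{a^*}_1$ | any number |

Let $C(\tau)$ have these vectors, divided by $\sqrt{3r+6}$, as its rows. Every vector has squared norm at most three, so $C(\tau)C(\tau)^T$ satisfies A1.

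**Lemma 5.** *The unscaled vectors have the following properties for every $\tau$.*

*(i) The vectors of each block form a matrix with $\sigma_r\ge2/9$. Those of each overlap $\iota_l$, $l\ge2$, form a matrix with $\sigma_r\ge2\mu^2/9$.*

*(ii) Inner products within blocks do not depend on $\tau$, with two exceptions. In a seed block, $\langle x^{a,0}_{ij},e_h\rangle=\pm\tau_a\mu^d$. In a test block, the three inner products among $u_0,z,z'$ depend on the variables of the constraint, and all equal $-1$ when it holds. Each exceptional pair lies in only one block.*

*(iii) For $t<d$, we have $x^{a,t}_{ij}=(1-\mu^2)e_i-\mu\,x^{a,t+1}_{ji}$, and these three vectors share a block.*

*Proof.* In a gain block, put $\alpha=\tau_a\mu^{d-t-1}$ and

$$g=e_j-\alpha\,e_i\times e_j,\qquad g'=e_h-\alpha\,e_i\times e_h .$$

The vectors $e_i,g,g'$ are mutually orthogonal, with squared norms $1$, $1+\alpha^2$ and $1+\alpha^2$. The five listed vectors of the block are, in order,

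$$e_i,\qquad e_i-\mu g,\qquad e_i-\mu g',\qquad g-\mu e_i,\qquad g'-\mu e_i .$$

This proves (iii), and shows that their Gram matrix does not depend on $\tau_a$. The first three have absolute determinant $\mu^2(1+\alpha^2)$. The first together with the last two have absolute determinant $1+\alpha^2$.

In a readout block, changing the sign of $\tau_a$ is the reflection in $e_h^\perp$. In a tie block, it is the reflection in $u_0^\perp$. Frame, sum and padding blocks consist of an orthonormal basis and fixed linear combinations of it. The claim for seed blocks follows from the definition of $x^{a,0}_{ij}$.

If (4) holds, then $z$ and $z'$ each have one coordinate $+1$ and two coordinates $-1$, with the $+1$ in different positions. The three inner products in the test block are then $-1$. The table shows that no exceptional pair recurs, so (ii) holds.

Every block contains three vectors in the span of $e_1,e_2,e_3$ with absolute determinant at least one, and every overlap contains three with absolute determinant at least $\mu^2$, provided we treat test blocks separately. For a test block whose constraint holds, the Gram matrix of $u_0,z,z'$ has eigenvalues $4,4,1$, so the absolute determinant is four. **For test blocks, (i) is asserted only when the constraint holds.** This is the only case used below, since (i) is applied only to solutions.

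A $3\times3$ matrix whose rows have squared norm at most three satisfies $\sigma_1\sigma_2\le9/2$, and hence $\sigma_3\ge\frac29|\det|$. The vectors $e_4,\dots,e_r$ contribute singular values equal to one. This proves (i). $\square$

**Lemma 6.** *There is a constant $K_r$, depending only on $r$, such that if $\tau$ is the unique solution of the system, then $C(\tau)C(\tau)^T$ is $K_r$-stable.*

*Proof.* Stability is invariant under scaling, so let $A$ be the Gram matrix of the unscaled vectors. Let $B$ be the Gram matrix of any vectors $\hat x\in\mathbb R^r$, one for each index $x$, and put $\eta=\|B-A\|_\Omega$. Implied constants in this proof depend only on $r$. Let $\eta_0>0$ be sufficiently small in terms of $r$.

The diagonal is observed, so $\|B-A\|_{\max}\le6+\eta$. If $\eta>\eta_0$, this is at most $(1+6/\eta_0)\eta$. We may thus assume $\eta\le\eta_0$.

By Lemmas 1 and 5(i), each block has an orthogonal map $Q$ with $\hat x=Qx+O(\eta)$ for every $x$ in the block. Consequently:

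> (∗) Any linear relation with bounded coefficients among the vectors of a block holds for the hatted vectors with error $O(\eta)$.

Rotate all the hatted vectors so that $Q=I$ for the first block. Then $\hat e_p=e_p+O(\eta)$ for all $p$. By (∗), $\hat u_p=u_p+O(\eta)$ as well.

*Reading the signs.* In the readout block for $(a,h)$, the map $Q$ moves each $e_p$ with $p\ne h$ by $O(\eta)$. The unit vector $Qe_h$ therefore has inner product $O(\eta)$ with each such $e_p$, so $Qe_h=\pm e_h+O(\eta)$. Thus $Q$ is within $O(\eta)$ of the identity or of the reflection in $e_h^\perp$. There is therefore a sign $\tau'_{a,h}$ such that $\hat x^{a,d}_{ij}$, $\hat x^{a,d}_{ji}$ and $\hat y^a_h$ are within $O(\eta)$ of their defining formulas, with $\tau'_{a,h}$ in place of $\tau_a$.

By (∗), $\hat w^a=\sum_h\tau'_{a,h}e_h+O(\eta)$. The tie block gives $|\langle\hat w^a,\hat u_p\rangle|\le\eta$ for $p=1,2$. Since $\eta_0$ is small, the three signs $\tau'_{a,h}$ have a common value $\tau'_a$.

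*Identifying the signs.* For a constraint (4), (∗) gives

$$\hat z=s_1\tau'_ae_1+s_2\tau'_be_2+s_3\tau'_ce_3+O(\eta).$$

The test block gives $|\langle\hat z,\hat u_0\rangle+1|\le\eta$. The integer $s_1\tau'_a+s_2\tau'_b+s_3\tau'_c$ must therefore equal $-1$. So $\tau'$ solves the system, and uniqueness gives $\tau'=\tau$.

*Descending the chains.* Put $\delta_t=\max_{a,i,j}\|\hat x^{a,t}_{ij}-x^{a,t}_{ij}\|$. We have shown that $\delta_d=O(\eta)$. Lemma 5(iii) and (∗) give

$$\delta_t\le\mu\,\delta_{t+1}+O(\eta).$$

Since $\mu\le1/2$, we have $\delta_t=O(\eta)$ uniformly in $t$ and $d$. One application of (∗) handles each $z'$ and each padding copy. Hence $\hat x=x+O(\eta)$ for every index, and $\|B-A\|_{\max}=O(\eta)$. $\square$

**Lemma 7.** *Fix $r\ge3$. Suppose we are given an exactly-one system of size $m$, a target variable $a^*$, and parameters with $\epsilon\le v\le v_r$ and $H\ge2000m$. In time polynomial in $k$ and the input length, one can compute $k$ blocks, data $\tilde A$, and index sets $I,J$ with the following property.*

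*If the system has a unique solution $\tau$, then these form a simple instance with parameters $(k,v,\epsilon)$ and matrix $A=C(\tau)C(\tau)^T$. Moreover, whenever $\|\hat A-A\|_F\le\gamma_r\|A\|_F$, the sum of the entries of $\hat A(I,J)$ has sign $\tau_{a^*}$.*

*Proof.* Let $\mu$ be the power of two with $v^{1/8}\le\mu<2v^{1/8}$, and let $d$ be the least integer with $\mu^d\le\epsilon$. Since $v\le2^{-16}$, we have $\mu\le v^{1/16}\le1/2$ and $G\le v^{-2}$. It follows that $\log(1/\mu)\ge(\log G)/32$ and $k/H\ge1/2$. Therefore

$$1\le d\le1+32k/H\le34k/H .$$

Before padding, there are two frame blocks, $3d+11$ blocks per variable and three blocks per constraint. Their number is at most

$$16dm\le544km/H\le k/3 .$$

Add padding blocks until there are $k$ blocks, dividing them as evenly as possible between the two kinds. Let $I$ and $J$ be the two sets of copies. Each has at least $k/4$ elements.

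Define the unscaled data to be $0$ on exceptional seed pairs and $-1$ on exceptional test pairs. On every other observed pair, use the inner product that is common to all assignments. Divide by $3r+6$ to obtain $\tilde A$. By Lemma 5(ii), this is well defined and can be computed without knowing a solution.

Now let $\tau$ be the unique solution. The data differ from $A$ only on exceptional seed pairs, and by at most $\mu^d\le\epsilon$, so A3 holds. Condition A1 was noted above. By Lemma 5(i) and $v\le2^{-16}r^{-2}$,

$$\lambda_r(A(\iota_l,\iota_l))\ge\frac{4\mu^4}{243(r+2)}\ge\frac{4\sqrt v}{243(r+2)}\ge v,$$

so A2 holds. Lemma 6 shows that the instance is simple.

Every entry of $A(I,J)$ equals $\tau_{a^*}/(3r+6)$. If the sum of the entries of $\hat A(I,J)$ does not have this sign, the Cauchy–Schwarz inequality gives

$$\|\hat A-A\|_F\ge\frac{\sqrt{|I||J|}}{3r+6}\ge\frac{k}{12(r+2)}>\gamma_r\|A\|_F ,$$

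because $\|A\|_F\le\operatorname{tr}A\le k$. $\square$

**Remark 1 (Gaussian noise).** If $\epsilon_k\le1/k$, Theorem 3 also holds, with $c$ halved, when each observed unordered pair receives independent $N(0,\epsilon^2)$ noise and is reported to polynomially many bits. To see this, apply Lemma 7 at noise level $\epsilon^2$, which halves $H$, and add Gaussian noise to $\tilde A$. The mean differs from $A$ on at most $k$ unordered pairs, each by at most $\epsilon^2$. The simulated and true distributions are thus within total variation distance $\sqrt k\,\epsilon/2=o(1)$, and the majority votes in A.3 still succeed.

**Remark 2 (the spectral assumptions of [1]).** Theorem 4 of [1] also assumes that the noisy blocks are SPSD of rank at least $r$, and that the nonzero eigenvalues of each true block are separated. The first holds here: all blocks are exact except the seeds, whose data are SPSD of rank $r+1$.

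For the second, take in each block the well-conditioned basis $b_1,\dots,b_r$ from the proof of Lemma 5. Add private indices with vectors $\kappa^jb_j$ for $j\in[r]$, and extend the data by the same multiples. By the min–max principle, the $j$th unscaled eigenvalue is $\Theta(\kappa^{2(r+1-j)})$, with constants independent of $\kappa$. A large constant $\kappa$ therefore gives uniform gaps, and (∗) preserves stability. After rescaling, the lower bounds hold with blocks of size at most $2r+2$ and different constants $v_r$, $\gamma_r$ and $K_r$.

**Remark 3 (one-pass alignment).** Apply Lemma 7 to the two systems of size two that force a single variable to be $+1$ and $-1$, respectively. For large $k$ this is possible with $\epsilon\le2G^{-k/4000}$. The two inputs agree until the constraint blocks, and the indices $e_1$ and $y^a_1$ appear before those blocks. Their true inner product is $\pm1/(3r+6)$.

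The algorithm of [1], run in the given order, fixes each row of its factor using only the blocks seen so far. Any such method therefore has entrywise error at least $1/(3r+6)$ on one of these two simple instances, while Theorem 2 recovers both to error $O(\epsilon)$ in polynomial time.
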